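# Beyond Enumeration: Any-Order Shapley Interactions for Tree Ensembles with a Cube-Root Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for the order-$s$ Shapley interactions of a tree ensemble list every interaction. With $L$ leaves and at most $d$ features per path, this takes about $Ld^s$ operations. The explanation that reaches the user is much smaller: a few leading scores, and totals by feature and order. We show how to obtain it without the list. In time $L^{1+\delta}d^{O(1/\delta+s^{1/3})}$, for every $\delta>0$ and fixed accuracy, we compute a short weighted summary of all order-$s$ scores. It gives their total magnitude and the number of nonzero scores with relative error, as well as a near-optimal set of leading interactions. For depth up to $(\log L)^{3-c}$, with any $c>0$, all orders together take time $L^{1+o(1)}$. The guarantees hold for every input and every cardinal interaction index, however strongly the leaves cancel. Our main tool is a hash family of narrow automata that read the features in random order. We prove that the cube root is optimal for such families, and that exact answers require an exponent linear in $s$ under the exponential time hypothesis.

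## 1 Introduction

The Shapley value distributes a prediction among single features. Shapley interactions refine it by assigning scores to groups of features. For tree ensembles, TreeSHAP-IQ (Muschalik et al. 2024) computes these scores exactly at any order $s$. The number of scores grows exponentially with $s$, and so does the cost.

Muschalik et al. present the scores in two ways. Force plots and waterfall charts show the largest interactions. The n-SII plot of Bordt and von Luxburg (2023) shows the total positive and negative interaction of each feature at each order. Both displays are small, but both are produced from the full list. Since high orders are expensive, the order at which to stop is chosen on the assumption that interactions decay.

We ask whether these displays can be computed directly, at a cost that remains almost linear in the size of the model. The obstacle is cancellation. A score is a signed sum over leaves, so its magnitude cannot be accumulated leaf by leaf. Sampling interactions from individual leaves also fails when most of their contributions cancel.

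**Related Work.** TreeSHAP (Lundberg et al. 2020) and Linear TreeSHAP (Yu et al. 2022) compute Shapley values. With $n$ features, TreeSHAP-IQ multiplies the cost of the latter by $\binom{n-1}{s-1}$. Quadrature-TreeSHAP (Wettenstein, Mitchell, and Yu 2026) lowers the total to $O(Ld^s)$. ReTRY (Kim et al. 2026) serves all indices from one compilation of cost $O(Ld^{s+1})$. These methods enumerate the subsets of each path.

The scores form a tensor of low rank, which links our problem to two other lines of work. Bhattacharyya et al. (2026) approximate the total variation distance between mixtures of product distributions in polynomial time. Their argument applies to Proposition 1 below and yields the total magnitude of the scores, at a cost at least quadratic in $L$. Tensor sketches are linear in $L$ and handle the sum of squares efficiently (Rakhshan and Rabusseau 2020). For sums of magnitudes and for counting, the overhead of the known product constructions is at least exponential in the order (Li, Woodruff, and Yasuda 2021; Dell, Lapinskas, and Meeks 2022). Swartworth and Woodruff (2024) treat orders two and three.

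We borrow several ideas. Counting by hashing goes back to Stockmeyer (1983) and Valiant and Vazirani (1986), and its combination with sums of squares to Indyk and Woodruff (2005). Our automata are random trellises, analyzed through diverging and merging paths as in Viterbi (1967). Our search over prefixes follows Kushilevitz and Mansour (1993) and the domain reduction of Bhattacharyya et al. That rough counts can be made accurate is a principle of Sinclair and Jerrum (1989). The new ingredient is a structure theorem on how information accumulates in random order, which produces the exponent $1/3$.

**Contribution.**

1. *Summaries without enumeration* (Section 3). We replace the factor $d^s$ by $d^{O(s^{1/3}+\sqrt{\log_d L})}$ for a summary from which both displays can be recovered.
2. *Narrow hash families* (Section 3.1). Automata whose width is exponential in $s^{1/3}$, up to logarithms, suffice for approximately counting sets of size $s$.
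3. *Lower bounds* (Section 4). The cube root cannot be improved for such automata, and approximation is necessary for any sublinear exponent under the exponential time hypothesis (ETH).

## 2 Interaction Scores and Their Summaries

Fix an explanation point $x$ and features $N=\{1,\dots,n\}$. Let $f(T)$ be the prediction when only the features in $T$ are known, and let $\hat f(U)=\sum_{T\subseteq U}(-1)^{|U|-|T|}f(T)$ be its Möbius transform.

**Definition 1 (Cardinal index).** A cardinal index of order $s$ assigns to each set $S$ of size $s$ the score
$$I(S)=\sum_{U\supseteq S}\gamma(|U|-s)\,\hat f(U),$$
where the real coefficients $\gamma$ are given.

The Shapley interaction index (SII; Grabisch and Roubens 1999) has $\gamma(e)=1/(e+1)$. Every order of n-SII and of the Shapley–Taylor, Faithful Shapley and Banzhaf indices also has this form (see Kim et al. 2026).

### 2.1 Scores of Tree Ensembles

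**Notation.** The ensemble has $L$ leaves in total, and each path contains at most $d\ge2$ distinct features. Leaf $v$ predicts $V_v$. The path dependent game is
$$f(T)=\sum_v V_v\prod_{i\in T}a_{i,v}\prod_{i\notin T}b_{i,v}.\tag{1}$$
Here $a_{i,v}$ indicates that $x$ satisfies the splits on feature $i$ above $v$, and $b_{i,v}$ is the product of their edge weights. Both equal one for features off the path. The interventional game has the same form, with one term per leaf and background point.

Scores of order above $d$ vanish, so we assume $1\le s\le d$. Running times count exact arithmetic operations, and $\log$ has base two.

**Definition 2 (Expansion).** An expansion with $r$ terms is a function on the sets of a fixed size of the form
$$F(S)=\sum_{\rho=1}^r c_\rho\prod_{i\in S}\theta_{\rho,i},$$
where each vector $\theta_\rho$ has at most $d$ nonzero entries.

**Proposition 1.** Every cardinal index of the game (1) is an expansion with $r\le L(d+1)$ terms, computable in time $Ld^{O(1)}$.

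For SII, this is the quadrature formula of Wettenstein, Mitchell, and Yu (2026). From now on $I$ is any expansion of order $s$ with $r$ terms. It has at most $M=r\binom ds$ nonzero scores. After deleting unused features, $n\le rd$.

### 2.2 Summaries

**Definition 3 (Soft count).** Let $\varphi_\tau(y)=\min\{1,y^2/\tau^2\}$ for $\tau>0$, and $\varphi_0(y)=\mathbf 1(y\ne0)$. The soft count at threshold $\tau$ is
$$Z_\tau=\sum_{|S|=s}\varphi_\tau(I(S)).$$

Thus $Z_\tau$ counts the scores of magnitude at least $\tau$ fully and smaller scores fractionally. It is continuous and nonincreasing on $[0,\infty)$.

Rank the positive scores by decreasing magnitude, breaking ties lexicographically, and do the same for the negative scores. For $I(S)\ne0$, let $U_S$ be the initial segment of its ranking that ends at $S$. Then $|U_S|\le Z_{|I(S)|}$.

**Definition 4 (Summary).** An $\varepsilon$-summary is a list of interactions, with their exact nonzero scores and positive weights $w$, such that
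$$\big|\,w(U_S)-|U_S|\,\big|\le\varepsilon Z_{|I(S)|}\qquad\text{for every }S\text{ with }I(S)\neq0.$$
Unlisted interactions have weight zero.

Call $\phi:[0,\infty)\to[0,\infty)$ *moderate* if $\phi(0)=0$, $\phi$ is nondecreasing, and $\phi(y)/y^2$ is nonincreasing. Examples are $\mathbf 1(y>0)$ and $y^p$ for $0<p\le2$.

**Proposition 2.** An $\varepsilon$-summary has the following properties.

1. Let $\phi$ be moderate and $\Phi=\sum_S\phi(|I(S)|)$. For each sign,
$$\Big|\sum_{\pm I(S)>0}(w(S)-1)\,\phi(|I(S)|)\Big|\le\varepsilon(1+\ln M)\,\Phi.$$
2. Let $0<p\le2$, $0<\eta\le1$ and $k\ge1$. Let $\mathrm{tail}_k$ be the sum of $|I(S)|^p$ outside the $k$ scores of largest magnitude. If $\varepsilon\le\eta/(5k)$, the summary lists every nonzero score with $|I(S)|^p\ge\eta\,\mathrm{tail}_k/k$.

Both errors are measured against the scores after cancellation.

## 3 TreeSHAP-Sketch: Computation of Summaries without Enumeration

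Throughout this section, $m$ is the least positive integer with
$$m^3\ge s\qquad\text{and}\qquad d^{m^2}\ge r.\tag{2}$$
We aim for time $rd^{O(m)}$. If $s\le m$, enumeration meets this bound, so the constructions below assume $m<s\le d$. Put $j_*=d+\lceil\log r\rceil$. Then $M\le2^{j_*}$ and $j_*=d^{O(1)}$. The proofs are in Appendix A.

### 3.1 Theoretical Foundation of TreeSHAP-Sketch

To test whether a family has about $2^j$ members, one keeps each set with probability $2^{-j}$ and checks whether a member survives. We need the surviving sets to be recognized by a narrow automaton, because sums over them can then be computed by dynamic programming.

A narrow automaton has to discard sets gradually, at the rate at which the unknown family branches. We therefore have to guess this rate along the whole reading order. The next result shows that a random order leaves few possibilities.

**Definition 5 (Information trajectory).** Let $\nu$ be a distribution on $\{0,1\}^K$. Draw $z\sim\nu$ and an independent uniform permutation $\pi$ of the coordinates. The information trajectory is
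$$g_t=-\log\nu\{z':z'_{\pi_1}=z_{\pi_1},\dots,z'_{\pi_t}=z_{\pi_t}\},\qquad 0\le t\le K.$$

**Proposition 3.** Let $K\ge\max\{4,s\}$ be a multiple of $m$, and let $\nu$ be supported on vectors with at most $s\le m^3$ ones. With probability at least $3/4$, the set $\{0,\dots,K\}$ splits into at most $88m$ intervals, on each of which $g$ is within $10m\log K$ of an affine function.

The expectation of $g$ is concave (Han 1978). Proposition 3 concerns individual trajectories, which can be far from their expectation.

**Definition 6 (Hash automaton).** Put $K=4md^2$ and $W=2(K+1)^2K^{64m}$. For an integer $0\le j\le j_*$, draw the family $\mathcal C_j$ as follows.

1. Assign each feature to one of $K$ slots, independently and uniformly. The *word* of $S$ has as its $t$-th letter the part of $S$ in slot $t$.
2. Draw $180m$ independent uniform points of $\{0,\dots,K\}\times\{0,\dots,j\}$, and add $(0,0)$ and $(K,j)$. If these points do not lie on the graph of a nondecreasing function, let $\mathcal C_j=\emptyset$. Otherwise, interpolate them linearly and round down to obtain the *profile* $J_0,\dots,J_K$.
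3. Take layers $0,\dots,K$ of $W$ states each, with a fixed start state. For each state of layer $t-1$ and each letter of slot $t$ with at most one feature, draw a uniform target in layer $t$. Declare this transition *open* with probability $2^{-(J_t-J_{t-1})}$. All choices are independent.

A set belongs to $\mathcal C_j$ if each of its letters has at most one feature and every transition on its run is open.

**Theorem 1.** Every set belongs to $\mathcal C_j$ with probability at most $2^{-j}$. Let $\mathcal H$ be a family of at least $2^j$ sets of size at most $s$, each contained in one of $r$ fixed sets of size at most $d$. Then
$$\Pr[\mathcal C_j\cap\mathcal H\ne\emptyset]\ge\kappa:=\frac{((K+1)(j_*+1))^{-180m}}{4W}=d^{-O(m)}.$$

Estimating the sum of squared scores over $\mathcal C_j$ now gives a rough soft count.

**Proposition 4.** Consider an expansion of order at most $s$ with at most $2r$ terms, whose supports lie in $r$ fixed sets of size at most $d$. Let $Z_\tau$ be its soft count and $0<\delta<1/2$. In time $rd^{O(m)}\log(1/\delta)$, one can draw a function
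$$\hat Z_\tau=\sum_k\omega_k\,\varphi_\tau\big(\sqrt{Q_k}\big),\qquad\omega_k>0,$$
with $d^{O(m)}\log(1/\delta)$ summands, such that for each fixed $\tau\ge0$,
$$\Pr[\hat Z_\tau<Z_\tau]\le\delta\qquad\text{and}\qquad\mathbb E\hat Z_\tau\le\Delta Z_\tau.$$
Here $\Delta=d^{O(m)}\log(1/\delta)$ is known in advance.

The factor $\Delta$ affects only the running time of the final algorithm, which gives our main theorem.

**Theorem 2.** For every expansion with $r$ terms and every $0<\varepsilon<1$, TreeSHAP-Sketch returns an $\varepsilon$-summary with $O(\varepsilon^{-1}\log 2M)$ entries, with probability at least $0.9$. It runs in time $rd^{O(m)}\,\tilde O(\varepsilon^{-2})$, where $\tilde O$ hides powers of $\log(2/\varepsilon)$.

**Implementation of TreeSHAP-Sketch.** Encode each set by its sorted list of features, using $h=s\lceil\log n\rceil$ bits. A *cell* $u$ consists of the sets with a given prefix. We write $Z_\tau(u)$ for its soft count and $\hat Z_\tau(u)$ for a fresh estimate from Proposition 4. For a large constant $C$, put
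$$\eta=\varepsilon/5,\qquad \delta=\varepsilon^3d^{-Cm},\qquad\Delta'=100(j_*+1)\Delta,\qquad\Gamma=Ch^2\eta^{-2}\log(hj_*/\eta).$$

1. *Choose thresholds.* Draw $\hat Z$ for the whole expansion. For $0\le i\le j_*$, let $\tau_i$ be the least $\tau\geq 0$ with $\hat Z_\tau\le\Delta'2^i$.
2. *Split and prune.* Start with the empty prefix and weight one. In each of $h$ rounds, replace every cell by its children, which inherit its weight. For each child $u$, compute
$$\alpha(u)=2w(u)\sum_{i=0}^{j_*}2^{-i}\hat Z_{\tau_i}(u).$$
Keep $u$ independently with probability $p_u=\min\{1,\Gamma\alpha(u)\}$. If it is kept, divide its weight by $p_u$.
3. *Compress.* Evaluate the surviving sets exactly and discard zeros. For each sign, scan them in rank order. Keep the first entry, and then each entry whose cumulative weight exceeds $1+\eta$ times that of the last kept entry. Reweight the kept entries so that their cumulative weights are unchanged.

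**Complexity of TreeSHAP-Sketch.** Proposition 1 translates Theorem 2 to tree ensembles.

> **TreeSHAP-Sketch at order $s$**
>
> Time: $\;L\cdot d^{\,O(s^{1/3}+\sqrt{\log_dL})}\cdot\tilde O(\varepsilon^{-2})$
>
> Summary size: $\;O\big(\varepsilon^{-1}(\log L+s\log d)\big)$

By the inequality of arithmetic and geometric means, the time is at most $L^{1+\delta}d^{O(1/\delta+s^{1/3})}\tilde O(\varepsilon^{-2})$ for every $\delta>0$.

### 3.2 Extending TreeSHAP-Sketch to Complete Explanations

Fix a cardinal index for each order $s\le s_0$. The n-SII plot consists of the segments
$$B^\pm_{i,s}=\frac1s\sum_{S\ni i,\ |S|=s}\max\{\pm I(S),0\}.$$

**Corollary 1.** Let $k\ge1$ and $0<p\le2$. In time $Ld^{O(s_0^{1/3}+\sqrt{\log_dL})}\,\tilde O(k^2\varepsilon^{-2})$, one can compute all of the following with probability at least $0.9$:

1. for every order $s\le s_0$ and any moderate $\phi$, the sum $\sum_{|S|=s}\phi(|I(S)|)$ within a factor $1\pm\varepsilon$;
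2. every segment $B^\pm_{i,s}$, with error at most $\varepsilon(B^+_{i,s}+B^-_{i,s})$;
3. at most $k$ interactions of orders up to $s_0$, with exact scores, such that the sum of $|I(S)|^p$ over all omitted interactions is within a factor $1+\varepsilon$ of the minimum.

Suppose that $d\le(\log L)^{3-c}$ for some $c>0$ and that $k$ and $\varepsilon$ are fixed. Taking $s_0=d$ covers every order in time $L^{1+o(1)}$, although the number of nonzero scores can be superpolynomial in $L$. In particular, the total magnitude beyond any proposed maximum order can be measured, so no decay has to be assumed.

## 4 Lower Bounds

An *ordered branching program* of width $W$ reads the indicator bits of a set once, in some fixed order, and has at most $W$ states per layer. The sets of size $s$ in $\mathcal C_j$ are recognized by such a program of width $d^{O(m)}$. For $r=1$ and $d=n=2s$, Theorem 1 therefore gives $\log(W/\kappa)=O(s^{1/3}\log s)$. This is optimal up to the logarithm.

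**Theorem 3.** Let $4\mid n$, $s=n/2$ and $j=\lfloor\log\binom{n/2}{n/4}\rfloor$. Let $\mathcal C$ be a random family of $s$-subsets of $N$, always recognized by an ordered branching program of width $W\ge4$. The order may be random. Suppose that $\mathcal C$ contains each set with probability at most $2^{-j}$, and meets each family of at least $2^j$ such sets with probability at least $\kappa$. Then $\log(W/\kappa)=\Omega(s^{1/3})$.

The next bound applies to all algorithms. For randomized algorithms, ETH is understood in its randomized form.

**Proposition 5.** Under ETH, none of the following tasks for the order-$s$ SII of a path dependent game can be solved in time $g(s)(Ld)^{o(s)}$, for any computable $g$:

1. computing $\sum_S|I(S)|$ exactly;
2. deciding whether some score is positive;
3. finding a score of exactly the largest magnitude.

These tasks correspond to the three parts of Corollary 1. In particular, the error of a positive segment cannot be made relative to that segment alone.

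## 5 Limitations

The results are asymptotic. The constants in the exponent are large, and the algorithm as stated will not compete with enumeration on shallow trees. We report no experiments, and we assume exact arithmetic.

Theorem 3 limits hashing by ordered branching programs and does not rule out other methods. At very large orders, the polynomial bound of Bhattacharyya et al. (2026) is the better one for the total magnitude. For the interventional game, $L$ must be multiplied by the number of background points.

## 6 Conclusion and Future Work

The leading interactions and the n-SII plot of a tree ensemble can be approximated in almost linear time at all orders, for depths up to nearly $\log^3L$. The dependence on the order drops from $s$ to $s^{1/3}$ in the exponent, with no assumption on the input or the leaf values.

Theorem 2 uses only the expansion, so it also applies elsewhere. For example, take two mixtures of $k$ product distributions on $\{0,1\}^n$ with marginals in $(0,1)$. Their difference is an expansion at each order. Their total variation distance can thus be approximated to fixed relative error in time $k^{1+o(1)}$ when $n\le(\log k)^{3-c}$.

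It remains open whether an algorithm that adapts its sampling to the leaves can reach time $L^{1+o(1)}d^{O(1)}$.

## A Proofs

We use the Paley–Zygmund inequality in the form $\Pr[X\ge\mathbb EX/2]\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$ for $X\ge0$.

### A.1 Proof of Proposition 1

The Möbius transform of (1) is
$$\hat f(U)=\sum_vV_v\prod_{i\in U}(a_{i,v}-b_{i,v})\prod_{i\notin U}b_{i,v},$$
which vanishes for $|U|>d$. With $e_{i,v}(t)=(1-t)b_{i,v}+ta_{i,v}$, it follows that
$$\sum_{U\supseteq S}t^{|U|-s}\hat f(U)=\sum_vV_v\prod_{i\in S}(a_{i,v}-b_{i,v})\prod_{i\notin S}e_{i,v}(t).\tag{3}$$
A term with $a_{i,v}=b_{i,v}=0$ for some $i$ is identically zero and can be deleted. For the other terms, $e_{i,v}(t)>0$ on $(0,1)$.

Choose distinct $t_0,\dots,t_d\in(0,1)$ and solve the Vandermonde system $\sum_k\lambda_kt_k^e=\gamma(e)$ for $0\le e\le d$. Summing (3) at the points $t_k$ with coefficients $\lambda_k$ gives an expansion of $I$ with
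$$c_{(v,k)}=\lambda_kV_v\prod_ie_{i,v}(t_k),\qquad\theta_{(v,k),i}=\frac{a_{i,v}-b_{i,v}}{e_{i,v}(t_k)}.$$
The vector $\theta_{(v,k)}$ vanishes off the path of $v$. ∎

### A.2 Proof of Proposition 2

*Part 1.* Assume $\Phi>0$, since otherwise there is nothing to prove. A moderate function satisfies $\phi(y)\ge\phi(\tau)\varphi_\tau(y)$ for $\tau>0$. Hence $\phi(\tau)Z_\tau\le\Phi$.

Fix a sign and $z>0$. The interactions of that sign with $\phi(|I(S)|)>z$ form an initial segment, which is empty for $z\ge\Phi$. If the segment is nonempty and ends at magnitude $\tau$, then $Z_\tau\le\min\{M,\Phi/z\}$. Write $\phi(y)=\int_0^\infty\mathbf 1(\phi(y)>z)\,dz$. By Definition 4, the error is at most
$$\varepsilon\int_0^\Phi\min\{M,\Phi/z\}\,dz=\varepsilon(1+\ln M)\Phi.$$

*Part 2.* Put $\tau=|I(S)|$. Since $\varphi_\tau(y)\le|y/\tau|^p$, we have $Z_\tau\le k+\mathrm{tail}_k/\tau^p\le2k/\eta$. The weights of the initial segments $U_S$ and $U_S\setminus\{S\}$ are therefore within $2/5$ of their sizes. Thus $w(S)\ge1/5$. ∎

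### A.3 Proof of Proposition 3

Put $B=\log K$, $A=mB$, $D=K/m$ and $\beta=2sB/K$. Then
$$\frac{D\beta}{A}=\frac{KB\beta}{A^2}=\frac{2s}{m^2}\le2m.\tag{4}$$

*Step 1: Old predictions bound the trajectory from above.* Let $R_u$ be the set of coordinates unread after $u$ steps. For $i\in R_u$, let $p_{u,i}$ be the conditional law of coordinate $i$ under $\nu$, given the first $u$ revealed values. Define the truncated loss
$$\ell_u(i)=-\log\max\{p_{u,i}(z_i),1/K\}\in[0,B].$$
Then
$$\ell_t(\pi_{t+1})\le g_{t+1}-g_t,\qquad\mathbb E[g_{t+1}-g_t]\le\beta.\tag{5}$$
For the second inequality, conditioning reduces entropy, so the expectation is at most the average entropy of a coordinate. A bit with mean $p$ has entropy at most $p\log(e/p)$, which is concave and increasing on $[0,1]$. The average is thus at most $(s/K)\log(eK/s)\le\beta$.

Fix $u\le a<b$, and condition on $\pi$ and the first $a$ revealed values. The conditional probability of the next $b-a$ values is $2^{-(g_b-g_a)}$. Therefore
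$$\mathbb E\,2^{\,g_b-g_a-\sum_{t=a+1}^b\ell_u(\pi_t)}\le\prod_{t=a+1}^b\ \sum_{y\in\{0,1\}}\max\{p_{u,\pi_t}(y),1/K\}\le(1+1/K)^K\le e.$$
This is the usual comparison of code lengths (Barron 1985). Apply Markov's inequality to each of the at most $K^3$ triples. Except with probability $eK^{-3}\le1/8$,
$$g_b-g_a\le\sum_{t=a+1}^b\ell_u(\pi_t)+6B\qquad\text{for all }u\le a<b.\tag{6}$$

*Step 2: A reference predictor that rarely changes.* For $u\le t<K$, let $\lambda_{u,t}$ be the average of $\ell_u$ over $R_t$. Set $u_0=0$. For $1\le t<K$, set $u_t=t$ if
$$\lambda_{t,t}\le\lambda_{u_{t-1},t}-A/D,$$
and call $t$ a *switch*. Otherwise set $u_t=u_{t-1}$. Write $\mu_t=\lambda_{u_t,t}$. In both cases,
$$\lambda_{t,t}\ge\mu_t-A/D.\tag{7}$$

We now use the filtration generated by the whole vector $z$ and by $\pi_1,\dots,\pi_t$. Given these, $\pi_{t+1}$ is uniform on $R_t$. Hence
$$\xi_{t+1}=\ell_t(\pi_{t+1})-\lambda_{t,t},\qquad\xi'_{t+1}=\ell_{u_t}(\pi_{t+1})-\mu_t$$
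are martingale differences. Removing one coordinate from an average gives
$$\lambda_{u_{t-1},t}=\mu_{t-1}-\xi'_t/(K-t).\tag{8}$$
So $\mu_t+(A/D)\cdot\#\{\text{switches up to }t\}$ is a supermartingale. Its initial expectation is at most $\beta$ by (5), and $\mu_t\ge0$. Consequently $\mathbb E\mu_t\le\beta$, and the expected number of switches is at most $D\beta/A\le2m$.

Since $\ell^2\le B\ell$ for every loss, we also obtain $\mathbb E\xi_t^2\le B\beta$ and $\mathbb E(\xi_t')^2\le B\beta$.

*Step 3: Cutting the time axis.* The *exit times* of a sequence are the successive first times at which it differs by at least $A$ from its value at the previous exit, or initially from its starting value. Consider the three martingales with increments
$$\xi_t,\qquad\xi'_t,\qquad D\xi'_t/(K-t)\qquad(1\le t\le K-D).$$
Each has total variance at most $KB\beta$. Increments between successive stopping times are orthogonal, so each martingale has at most $KB\beta/A^2\le2m$ exits in expectation. By (4) and (5), the nondecreasing sequence $(g_t)_{t\ge K-D}$ also has at most $2m$ exits in expectation.

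Start a new interval at $0,D,\dots,K-D$, at every switch, and at every exit of these four sequences. The expected number of intervals is at most $11m$. Except with probability $1/8$, there are at most $88m$.

*Step 4: Each interval is nearly affine.* On an interval starting at or after $K-D$, the trajectory is within $A$ of a constant. Any other interval, with first point $a$, has at most $D$ points and a constant reference time $u_a$. Each martingale varies by less than $2A$ on it. By (8), $|\mu_t-\mu_a|\le2A/D$ throughout.

For $b$ in this interval, (6) gives
$$g_b-g_a\le\sum_{t=a}^{b-1}(\mu_t+\xi'_{t+1})+6B\le(b-a)\mu_a+10A.$$
In the other direction, (5) and (7) give
$$g_b-g_a\ge\sum_{t=a}^{b-1}(\lambda_{t,t}+\xi_{t+1})\ge(b-a)\mu_a-5A.$$
The two exceptional events have total probability at most $1/4$. ∎

### A.4 Proof of Theorem 1

The opening probabilities along a run multiply to $2^{-j}$, which proves the first claim. For the second, delete members until $|\mathcal H|=2^j$. Put $B=\log K\ge4$ and $A=mB$.

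For $S\in\mathcal H$, let $N_t(S)$ count the members of $\mathcal H$ that share its first $t$ letters. Define $G_t(S)=j-\log N_t(S)$. This sequence is nondecreasing, with $G_0=0$ and $G_K=j$. Let $\mathcal G$ consist of the $S\in\mathcal H$ whose letters have at most one feature and which satisfy
$$|G_t(S)-J_t|\le32A\qquad\text{for all }t.\tag{9}$$
If no profile was produced, let $\mathcal G=\emptyset$.

*Step 1: The family $\mathcal G$ is large in expectation.* Partition $\mathcal H$ into classes $\mathcal H_1,\dots,\mathcal H_r$, where the members of $\mathcal H_\rho$ lie in the $\rho$-th fixed set $F_\rho$. Draw $S$ uniformly from $\mathcal H$ and let $\rho$ be its class. Let $N^\rho_t$ count the members of $\mathcal H_\rho$ that share the first $t$ letters of $S$. Put
$$g_t=\log(|\mathcal H_\rho|/N^\rho_t),\qquad X_t=N_t/N^\rho_t\ge1.$$
Then
$$G_t=g_t+\log X_0-\log X_t.\tag{10}$$

Except with probability $d^2/(2K)\le1/8$, the features of $F_\rho$ occupy distinct slots. Condition on this event and on $\rho$. Pad $F_\rho$ to $K$ coordinates with dummies that are always zero, and place the dummies randomly in the remaining slots. The resulting order is uniform and independent of $S$. Thus $g$ is an information trajectory, and the conclusion of Proposition 3 fails with probability at most $1/4$.

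Next, $\mathbb EX_0\le r$. Given the slots, $\rho$ and the first $a$ letters, we have for $b>a$
$$\mathbb EX_b=\sum\frac{N_b^\rho}{N_a^\rho}\cdot\frac{N_b}{N_b^\rho}\le X_a,$$
where the sum is over the extensions to length $b$ with $N_b^\rho>0$. By Markov's inequality, except with probability $1/16+K^{-2}\le1/8$, we have $X_0\le16r$ and $X_b\le K^4X_a$ for all $a<b$. In that case $\log X_t$ is within $4B$ of its running minimum. This minimum is nonincreasing in $[0,\log16r]$, so by (2) it has at most $\log(16r)/A\le2m$ exit times.

With probability at least $1/2$, none of these failures occurs. By (10), there are then at most $90m$ intervals on each of which $G$ is within $15A$ of an affine function. On each interval, $G$ is therefore within $30A$ of its chord. The points $(t,\lfloor G_t\rfloor)$ at the at most $180m$ endpoints define a profile within $30A+2\le32A$ of $G$.

The profile is drawn independently of $S$ and the slots. It follows that
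$$\mathbb E|\mathcal G|\,2^{-j}\ge\tfrac12\,((K+1)(j_*+1))^{-180m}.\tag{11}$$

*Step 2: A second moment bound.* Fix the slots and the profile, and let $Y=|\mathcal G\cap\mathcal C_j|$. Then $\mathbb EY=|\mathcal G|2^{-j}$.

For $S,S'\in\mathcal G$, consider the set of steps at which their runs use different transitions. Fix a possible value $\mathcal D$ of this set, with maximal intervals $(a_1,b_1],\dots,(a_k,b_k]$ and $k\ge1$. Put $e(\mathcal D)=\sum_i(J_{b_i}-J_{a_i})$. We use three facts.

- The value $\mathcal D$ has probability at most $W^{-(k-1)}$. At each step $b_i<K$, two different transitions must have the same target. Given the earlier layers, this has probability $1/W$.
- Given runs with this value, both sets are accepted with probability $2^{-j-e(\mathcal D)}$.
- For fixed $S$, at most $2^{e(\mathcal D)+64Ak}$ sets $S'\in\mathcal G$ can produce $\mathcal D$. Outside $\mathcal D$, the letters of $S'$ equal those of $S$. By (9), a length-$a$ prefix of a member of $\mathcal G$ is shared by at most $2^{j-J_a+32A}$ members of $\mathcal H$, and a length-$b$ prefix by at least $2^{j-J_b-32A}$. Reading from left to right, each interval $(a,b]$ can therefore be filled in at most $2^{J_b-J_a+64A}$ ways.

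The value $\mathcal D=\emptyset$ forces $S'=S$. There are at most $(K+1)^{2k}$ values with $k$ intervals, and $(K+1)^22^{64A}=W/2$. Hence
$$\mathbb EY^2\le\mathbb EY\Big(1+\sum_{k\ge1}(W/2)^kW^{1-k}\Big)\le2W\,\mathbb EY.$$
By Cauchy–Schwarz, $\Pr[Y>0]\ge|\mathcal G|2^{-j}/(2W)$. Averaging with (11) completes the proof. ∎

### A.5 Proof of Proposition 4

Call the expansion $F$. All sums below range over sets of its order. At order zero we evaluate $F$ exactly.

*Step 1: The sum of squares over $\mathcal C_j$.* We use a tensor-train projection (Rakhshan and Rabusseau 2020). For each slot $t$ and each letter $y$ with at most one feature, draw an independent $K\times K$ matrix $P_{t,y}$ of uniform signs. Let $y_t(S)$ be the $t$-th letter of $S$, and put
$$Q=K^{-K}\Big\|\sum_{S\in\mathcal C_j}F(S)\,P_{K,y_K(S)}\cdots P_{1,y_1(S)}\,e_1\Big\|^2.$$

For one term of $F$, the inner sum is computed by dynamic programming over the slots. The table holds one vector for each automaton state and each number of selected features. Only the empty letter and the at most $d$ features of the term contribute. Including the random tables, $Q$ therefore costs $rd^{O(m)}$ operations.

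Fix $\mathcal C_j$ and let $q=\sum_{S\in\mathcal C_j}F(S)^2$. Start from the array of vectors $F(S)\mathbf 1(S\in\mathcal C_j)e_1$, indexed by words, and sum out one letter at a time. Each step reshapes the array into a matrix $H$, whose rows are indexed by a vector coordinate and the next letter. It then replaces $H$ by $K^{-1/2}PH$, where $P$ is a fresh sign matrix with $K$ rows.

For a sign vector $p$, the quantity $\|p^\top H\|^2$ has mean $\|H\|_F^2$ and variance at most $2\|H\|_F^4$. So each step preserves the mean of the squared norm and multiplies its second moment by at most $1+2/K$. Thus $\mathbb EQ=q$ and $\mathbb EQ^2\le e^2q^2$. By Paley–Zygmund,
$$\Pr[Q\ge q/2]\ge1/30.\tag{12}$$

*Step 2: Upper bound.* Given $\mathcal C_j$, Jensen's inequality yields
$$\mathbb E\varphi_\tau(\sqrt Q)\le\varphi_\tau(\sqrt q)\le\sum_{S\in\mathcal C_j}\varphi_\tau(F(S)).$$
For $\tau=0$ this holds because $q=0$ implies $Q=0$. By the first claim of Theorem 1,
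$$\mathbb E\big[2^j\varphi_\tau(\sqrt Q)\big]\le Z_\tau.\tag{13}$$

*Step 3: Lower bound.* Suppose $Z=Z_\tau>0$. Put $z=\min\{1,Z\}$ and $j=\max\{0,\lfloor\log Z\rfloor-1\}$, so that $2^jz\ge Z/4$.

For the analysis, form $\mathcal H$ by including each $S$ independently with probability $\varphi_\tau(F(S))$. Then $\Pr[|\mathcal H|\ge2^j]\ge z/8$. For $Z\ge2$ this follows from Paley–Zygmund and $\mathbb E|\mathcal H|^2\le Z^2+Z$. For $Z<2$ it follows from $\Pr[\mathcal H\ne\emptyset]\ge1-e^{-Z}$.

Let $V=\min\{1,\sum_{S\in\mathcal C_j}\varphi_\tau(F(S))\}$. Given $\mathcal C_j$, the family $\mathcal H$ meets it with probability at most $V$. Every member of $\mathcal H$ lies in the support of a term, so Theorem 1 gives $\mathbb EV\ge\kappa z/8$. Since $V\le z$, we have $V\ge\kappa z/16$ with probability at least $\kappa/16$.

The event in (12) implies $\varphi_\tau(\sqrt Q)\ge V/2$. With $\kappa_1=\kappa/480$, we conclude that
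$$\Pr\big[2^j\varphi_\tau(\sqrt Q)\ge\kappa_1Z\big]\ge\kappa_1.\tag{14}$$

Finally, for each $0\le j\le j_*$, draw $R=\lceil\kappa_1^{-1}\ln(1/\delta)\rceil$ independent copies of $Q$, each with its own automaton and with weight $2^j/\kappa_1$. By (13) and (14), both claims hold with $\Delta=(j_*+1)R/\kappa_1$. ∎

### A.6 Proof of Theorem 2

If $s\le m$, enumerate the $s$-subsets of every support, add their contributions, give each nonzero score weight one, and compress. Since $\log r\le m^2\log d$, this takes time $rd^{O(m)}$, including sorting. Only Step 6 below is needed in this case. Now let $s>m$, so that $h=d^{O(1)}$.

*Step 1: Cells are expansions.* An incomplete prefix fixes the first elements $P$ of $S$ and confines the next one to an interval $[a,b]$ above $P$. For $S=P\cup S'$, this condition has indicator
$$\mathbf 1(S'\subseteq[a,n])-\mathbf 1(S'\subseteq[b+1,n]).$$
Absorb the factors of $P$ into the coefficients $c_\rho$, and impose each of the two conditions by zeroing entries of $\theta_\rho$. This gives an expansion in $S'$ with $2r$ terms, to which Proposition 4 applies. Complete prefixes are evaluated exactly, and invalid prefixes are discarded.

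*Step 2: Thresholds.* The function $\hat Z_\tau$ is piecewise linear in $\tau^{-2}$, so each $\tau_i^2$ is found by sorting the $Q_k$ and solving a linear equation. Let $\tau_i^*$ be the least $\tau$ with $Z_\tau\le2^i$. We claim that, except with probability $1/100+(j_*+1)\delta$,
$$\tau_i\le\tau_i^*\quad\text{and}\quad Z_{\tau_i}\le2\Delta'2^i\qquad\text{for all }i.\tag{15}$$
The first inequality follows from Markov's inequality at $\tau_i^*$. The second is trivial if $Z_0\le2\Delta'2^i$. Otherwise, choose $\tau$ with $Z_\tau=2\Delta'2^i$. Except with probability $\delta$ we have $\hat Z_\tau\ge Z_\tau$, which forces $\tau_i>\tau$. From now on, fix thresholds satisfying (15).

*Step 3: Running time.* Splitting preserves $\sum_uw(u)Z_\tau(u)$, and pruning does not increase its expectation. In every round, therefore,
$$\mathbb E\sum_u\alpha(u)\le2\Delta\sum_i2^{-i}Z_{\tau_i}\le4\Delta\Delta'(j_*+1).$$
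The expected number of examined cells is at most $\Lambda=2+8h\Gamma\Delta\Delta'(j_*+1)$. We abort if their number exceeds $100\Lambda$, which has probability at most $1/100$. With Proposition 4, this gives the stated time.

We have $\Lambda\le Cd^{O(m)}\varepsilon^{-2}\log(2/\varepsilon)\log^2(1/\delta)$, with an implied constant independent of $C$. For large $C$, it follows that $(100\Lambda+1)(j_*+1)\delta\le1/100$. This covers the term $(j_*+1)\delta$ of Step 2 and the event that $\hat Z_{\tau_i}(u)<Z_{\tau_i}(u)$ for some examined cell $u$ and some $i$.

*Step 4: One initial segment.* Fix $S$ with $\tau=|I(S)|>0$, and write $U=U_S$ and $Z=Z_\tau\ge1$. Let $i\ge0$ be least with $Z\le2^i$. Then $\tau_i\le\tau$ and $2^{i-1}\le Z$. In a round with no underestimate, each cell satisfies
$$w(u)|U\cap u|\le w(u)Z_{\tau_i}(u)\le2^{i-1}\alpha(u)\le\alpha(u)Z.\tag{16}$$

Track $X=\sum_uw(u)|U\cap u|$, which starts at $|U|\le Z$ and ends at $w(U)$. Condition on everything before the pruning coins of a round in which (16) holds and $X\le2Z$. Cells with $p_u=0$ contribute nothing, so pruning preserves the mean of $X$. By (16), each random summand is at most $Z/\Gamma$, so the variance is at most $2Z^2/\Gamma$. By Bernstein's inequality, $X$ changes by more than $\eta Z/h$ with probability at most
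$$2\exp\big(-\Gamma\eta^2/(5h^2)\big).$$
If no round has such a change, then $X\le2Z$ throughout and $|w(U)-|U||\le\eta Z$.

*Step 5: All initial segments.* For each sign and each $i$, consider the interactions with $2^i\le Z_{|I(S)|}<2^{i+1}$. Their ranks are consecutive integers below $2^{i+1}$. Mark the first, the last, and every $\max\{1,\lfloor\eta2^i\rfloor\}$-th one. This marks $O(j_*/\eta)$ interactions in total. By the choice of $\Gamma$, the probability of a large change in Step 4 for any of them is at most $1/100$.

An unmarked $S$ lies between two marked interactions of its class. Their ranks differ from its own by at most $\eta Z_{|I(S)|}$, and their soft counts are at most twice its own. Cumulative weights are monotone, so
$$\big|w(U_S)-|U_S|\big|\le3\eta Z_{|I(S)|}\qquad\text{for all }S\text{ with }I(S)\ne0.$$

*Step 6: Compression.* Compression changes $w(U_S)$ by at most $\eta\,w(U_S)\le2\eta Z_{|I(S)|}$. The total error is thus at most $\varepsilon Z_{|I(S)|}$. Before compression, all weights are at least one and each sign has total weight at most $2M$. Hence $O(\eta^{-1}\log2M)$ entries remain. The failure probabilities sum to at most $4/100$. ∎

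### A.7 Proof of Corollary 1

Run Theorem 2 at every order with accuracy $\varepsilon/(5k(1+\ln M))$. For every feature $i$, also run it on $S'\mapsto I(S'\cup\{i\})$ with $i\notin S'$. This expansion needs only the $r_i$ terms with $\theta_{\rho,i}\ne0$, and $\sum_ir_i\le rd$. Repeat each run $O(\log(nd))$ times. With probability at least $0.9$, a majority of the runs succeeds for every instance. All additional factors, apart from those involving $k$ and $\varepsilon$, are $d^{O(m)}$.

Parts 1 and 2 follow from Proposition 2(1) by taking medians.

For part 3, take the $k$ scores of largest magnitude in the union of the lists. Define $\mathrm{tail}_k$ over all orders together. It is at least the corresponding tail of each single order. By Proposition 2(2), each of the true $k$ leaders that is missing contributes at most $\varepsilon\,\mathrm{tail}_k/k$. The omitted sum is therefore at most $(1+\varepsilon)\mathrm{tail}_k$. ∎

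### A.8 Proof of Theorem 3

Put $\eta=1/\log W\le1/2$, $b=\lceil256\log^2W\rceil$ and $q=\lfloor n/b\rfloor$. We prove
$$\kappa\le(n+3)^3\,2^{-q}.\tag{17}$$
This implies the theorem: either $\log W\ge n^{1/3}$, or $q=\Omega(n^{1/3})$. We may assume $q\ge1$.

Draw a subcube by leaving each coordinate free with probability $1/2$ and otherwise fixing it to a uniform bit. Let $\mathcal B$ be the event that exactly $n/2$ coordinates are free and exactly $n/4$ are fixed to one. These are the most likely counts, so $\Pr[\mathcal B]\ge(n+1)^{-2}$. On $\mathcal B$, the subcube contains at least $2^j$ sets of size $s$. Hence
$$\Pr[\mathcal B\text{ and the subcube meets }\mathcal C]\ge\kappa(n+1)^{-2}.\tag{18}$$

Fix $\mathcal C$ and cut its reading order into $q$ blocks of length at least $b$. Classify its members by their states at the ends of the blocks. This partitions $\mathcal C$ into at most $W^q$ nonempty product sets $R=R_1\times\dots\times R_q$.

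Let $\rho_i$ be the density of $R_i$ in the cube of block $i$. Let $f_i$ be the number of free coordinates in that block, and put $x_i=f_i+\log\rho_i$. Given the free coordinates, the subcube meets $R$ with probability at most $\prod_i\min\{1,2^{x_i}\}$. When $\sum_if_i=n/2$, we have $\prod_i2^{x_i}=a(R)$, where $a(R)=2^{-n/2}|R|$.

For all real $x$, we have $\min\{1,2^x\}\le2^{(1-\eta)x}2^{-\eta|x|}$. Since the $f_i$ are independent,
$$\Pr[\mathcal B\text{ and the subcube meets }R]\le a(R)^{1-\eta}\prod_i\mathbb E\,2^{-\eta|x_i|}.$$
Each value of the binomial variable $f_i$ has probability at most $b^{-1/2}$. Therefore
$$\mathbb E\,2^{-\eta|x_i|}\le\frac{2}{\sqrt b\,(1-2^{-\eta})}\le\frac4{\eta\sqrt b}\le\frac14.$$
By Hölder's inequality,
$$\sum_Ra(R)^{1-\eta}\le W^{q\eta}\Big(\sum_Ra(R)\Big)^{1-\eta}\le2^q\big(1+2^{-n/2}|\mathcal C|\big).$$
Finally, $2^{-n/2}\,\mathbb E|\mathcal C|\le2^{n/2-j}\le n+2$. The left side of (18) is thus at most $(n+3)2^{-q}$, which proves (17). ∎

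### A.9 Proof of Proposition 5

Under ETH, the existence of an $s$-clique in an $n$-vertex graph cannot be decided in time $g(s)n^{o(s)}$ (Chen et al. 2006). Take such a graph with $2\le s\le n-2$, and let $e(S)$ count the edges inside $S$.

For $A\subseteq N$, consider a tree that tests the features of $A$ in succession. Each edge on the path of $x$ has weight $w$. The leaf at its end predicts one, and all other leaves predict zero. The game of this tree is $w^{|A\setminus T|}$.

Choose $n+1$ distinct weights $w\in(0,1)$ and coefficients $\lambda_w$ with $\sum_w\lambda_ww^k=\mathbf 1(k=0)$ for $0\le k\le n$. The corresponding combination of trees has the game $\mathbf 1(A\subseteq T)$. By Definition 1, its SII is $\mathbf 1(S\subseteq A)/(|A|-s+1)$.

Taking $A=N\setminus U$ with $|U|\le2$, we realize every monomial of degree at most two in the variables $\mathbf 1(i\notin S)$, up to a known factor. Every affine function of $e(S)$ is therefore the order-$s$ SII of an ensemble with $O(n^4)$ leaves, constructible in polynomial time.

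For task 3, take $I(S)=e(S)$. Its maximum is $\binom s2$ exactly when a clique exists. For tasks 1 and 2, take $I(S)=2e(S)-2\binom s2+1$. This score equals one on cliques and is negative elsewhere. Thus a positive score exists exactly when a clique does, and the number of cliques is $\frac12\sum_S(|I(S)|+I(S))$. The sum $\sum_SI(S)$ is a known function of $n$, $s$ and the number of edges. ∎
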